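# Optimality of Sign Random Projections for Reducing Maximum Inner Product Search (MIPS) to Hamming Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-ALSH pads queries and data asymmetrically and then keeps the signs of random projections. This turns MIPS with thresholds $S_0$ and $cS_0$ into near neighbor search in Hamming space. We ask how large a gap between far and near distances any such conversion can produce. In high dimensions the answer is $\cos^{-1}(cS_0)/\cos^{-1}(S_0)$, over all data-independent transformations and hash functions. Sign random projections attain it when the padding is exact. The proof rests on a new Gaussian inequality: the probability that two Boolean functions disagree on inputs with correlation $\cos\theta$, divided by $\theta$, is nonincreasing on $(0,\pi/2]$. We also show that for $S_0<1/5$ sign random projections have the best exponent $\rho$ of all one-bit hashes, and that for any $S_0$ no one-bit hash gets below $e/4$ times their exponent.

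## 1 Introduction

In *Maximum Inner Product Search (MIPS)* we preprocess a collection $\mathcal S\subset\mathbb R^D$ so that, given a query $q$, we can quickly find $x\in\mathcal S$ with $q^Tx$ nearly maximal. We scale all vectors into the unit ball and fix $S_0,c\in(0,1)$. A pair $(q,x)$ is *near* if $q^Tx\ge S_0$ and *far* if $q^Tx\le cS_0$. Throughout,
$$\theta_1=\cos^{-1}(S_0),\qquad \theta_2=\cos^{-1}(cS_0).$$

**Sign-ALSH as a reduction.** Shrivastava and Li introduced asymmetric locality sensitive hashing (ALSH) for MIPS [1]. They then improved their scheme by changing the transformations and replacing the $L_2$ hash with sign random projections [2]. Their ranking experiments order items by the number of matching hash values, that is, by Hamming distance to the query. Used in this way, an ALSH reduces MIPS to Hamming search. The approximation factor of the resulting problem is the ratio of the far distance to the near distance, which we call the *gap*. It is natural to ask whether another change of transformation or of hash function could enlarge the gap.

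**Our contribution.** We determine the optimal gap for every $S_0$ and $c$. The following statements hold as $D\to\infty$.

- Every reduction of MIPS to Hamming or $L_1$ search has gap at most $\theta_2/\theta_1+o(1)$ (Theorem 2). Sign random projections with the exact padding of [3, 4] attain $\theta_2/\theta_1$.
- An ALSH with any number of buckets can beat the exponent $\rho$ of that scheme only by having a smaller far collision probability (Corollary 1).
- For $S_0<1/5$ and every $c$, no one-bit ALSH beats that exponent. For $S_0$ near 1 some do, but never by a factor below $e/4\approx0.68$ (Theorem 3).

All three follow from a sharp, dimension-free inequality for Gaussian noise stability (Theorem 1). The same inequality shows that the normalized heat content of any set in $\mathbb R^D$ is monotone in time (Section 6).

## 2 Review: ALSH and Gaussian Noise Stability

### 2.1 Hashing and reductions

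**Definition** (ALSH, after [1]). *A random pair of maps $(h_Q,h_P)$ from the unit ball to a set of buckets is $(S_0,cS_0,p_1,p_2)$-sensitive, where $p_1>p_2$, if $\Pr[h_Q(q)=h_P(x)]$ is at least $p_1$ for all near pairs and at most $p_2$ for all far pairs. It is a one-bit ALSH if there are two buckets.*

This covers $h_Q=h\circ Q$ and $h_P=h\circ P$ for any hash $h$ and any transformations $P,Q$, random or not, that are chosen independently of $\mathcal S$. The query time exponent is $\rho=\log p_1/\log p_2$ [1, 5].

**Definition** (Gap). *Let $d(q,x)$ be either $\|Q(q)-P(x)\|_1$, for maps $P,Q$ into an $L_1$ space, or $\Pr[h_Q(q)\ne h_P(x)]$. We say that $d$ has gap $C$ if, for some $R>0$, we have $d\le R$ on near pairs and $d\ge CR$ on far pairs.*

In particular, an ALSH has gap $(1-p_2)/(1-p_1)$.

Sign-ALSH [2] appends the coordinates $1/2-\|x\|^{2^i}$, which make the norms almost equal. Bachrach et al. [3] and Neyshabur and Srebro [4] make them exactly equal. The form for unnormalized queries [4] is
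$$P(x)=\big[x;\sqrt{1-\|x\|^2};0\big],\qquad Q(q)=\big[q;0;\sqrt{1-\|q\|^2}\big].\tag{1}$$
By the *sign scheme* we mean (1) followed by $\mathrm{sign}(a^T\cdot)$ with $a\sim N(0,I)$. By [6, 7], its collision probability at $q^Tx=t$ is
$$p_*(t)=1-\tfrac1\pi\cos^{-1}t.$$
Its gap is therefore $\theta_2/\theta_1$, and its exponent is
$$\rho_{\rm sign}=\frac{\log(1-\theta_1/\pi)}{\log(1-\theta_2/\pi)}<\frac{\theta_1}{\theta_2}.$$

### 2.2 Noise stability

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Expectations and inner products of functions on $\mathbb R^D$ use the standard Gaussian measure. Write $f=\sum_jf^{(j)}$ for the Hermite decomposition by degree, and put
$$T_tf(x)=\mathbb E f\big(tx+\sqrt{1-t^2}\,Z\big)=\sum_jt^jf^{(j)}(x),\qquad Z\sim N(0,I).$$
For measurable $f,g:\mathbb R^D\to[-1,1]$ and $t$-correlated standard Gaussian vectors $X,Y$, define
$$F_{f,g}(t)=\mathbb Ef(X)g(Y)=\sum_jt^j\langle f^{(j)},g^{(j)}\rangle,\qquad \mathrm{RS}_{f,g}(\theta)=\frac{1-F_{f,g}(\cos\theta)}2.$$
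For $\pm1$-valued functions, the *rotation sensitivity* $\mathrm{RS}_{f,g}$ equals $\Pr[f(X)\neq g(Y)]$.

The operator $L=\Delta-x\cdot\nabla$ satisfies the integration by parts and Bochner formulas
$$\mathbb E[w\,Lu]=-\mathbb E[\nabla w\cdot\nabla u],\qquad \tfrac12L|\nabla u|^2=\nabla u\cdot\nabla Lu+\|\nabla^2u\|^2+|\nabla u|^2,\tag{2}$$
where $\|\nabla^2u\|$ is the Frobenius norm of the Hessian.

## 3 Review of Known Bounds

We know of three earlier ways to bound the gap.

- **Spectral bounds.** Arguments in the style of O'Donnell, Wu and Zhou [8] and Christiani [9] give $C\le(1-cS_0)/(1-S_0)+o(1)$. Christiani uses such arguments to show that bit sampling is the best symmetric one-bit hash on the Boolean cube.
- **Subadditivity.** Kane [10] and Kindler and O'Donnell [11] use $\mathrm{RS}_{f,f}(n\theta)\le n\,\mathrm{RS}_{f,f}(\theta)$ for integers $n$. This is sharp when $\theta_2/\theta_1$ is an integer. For asymmetric hashes the integer must be odd.
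- **Borell's inequality** [12]. It compares a correlated pair with an independent pair, so it treats the limiting case $c=0$. The bounds for angular LSH in [13] are of this type.

At the other extreme, Ledoux [14] bounds $\mathrm{RS}_{f,f}(\theta)/\theta$ by a multiple of the Gaussian surface area, which corresponds to $\theta_1\to0$. None of these results is sharp for a general pair of angles. For $S_0=0.9$ and $c=0.8$, the first two give $C\le2.8$ and $C\le3$, while $\theta_2/\theta_1\approx1.70$. For thresholds near 1 the spectral bound is the square of $\theta_2/\theta_1$.

Cross-polytope hashing [13] has a smaller exponent than $\rho_{\rm sign}$, but it uses many buckets and has small $p_2$. The bounds of [4, 15] address a different question, the decay of $p_1-p_2$ as the domain grows.

### 3.1 Intuition for the sharp bound

The spectral bound uses only $\mathbb Ef^2\le1$, so its extremizer is a linear function. On the cube a linear function can be Boolean, but in Gaussian space it cannot.

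To use $|f|\le1$, we smooth $f$ and write the result as $2\Phi(u)-1$, following Bakry and Ledoux [16] and Mossel and Neeman [17]. For a half-space through the origin, $u$ has three properties: its Hessian vanishes, its gradient is as long as possible, and $Lu+u=0$. We construct a functional of $u$ whose time derivative is a sum of three squares, which vanish together exactly when these properties hold. This functional is the new ingredient.

## 4 The New Bound

### 4.1 Rotation sensitivity per unit angle

**Theorem 1.** *Let $f,g:\mathbb R^D\to[-1,1]$ be measurable, let $0<\theta<\pi/2$, and put $t=\cos\theta$. Then*
$$|F_{f,g}(t)|+\theta\sin\theta\,|F_{f,g}'(t)|\le1.\tag{3}$$
*Consequently $\mathrm{RS}_{f,g}(\theta)/\theta$ is nonincreasing on $(0,\pi/2]$. For $f=g$, equality holds in (3) if and only if $f$ is almost everywhere equal to $1$, to $-1$, or to $\mathrm{sign}(a^Tx)$ for some $a\neq0$.*

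We first build the functional. Assume for now that $|f|\le1-\varepsilon$. For $0<s\le s_1:=\log(1/t)$, put
$$f_s=T_{e^{-s/2}}f=2\Phi(u)-1,\qquad v=|\nabla u|^2,\qquad r=e^s-1,\qquad k=1/r.$$
A dot denotes $\partial_s$. Since $\dot f_s=\frac12Lf_s$,
$$\dot u=\tfrac12(Lu-uv).\tag{4}$$
On compact intervals of $s>0$, the function $u$ and each of its spatial derivatives are bounded. This justifies the differentiations and integrations by parts below.

We recall the gradient bound of [16]. We have
$$\nabla f_s(x)=\sqrt k\;\mathbb E\big[Zf\big(e^{-s/2}x+\sqrt{1-e^{-s}}\,Z\big)\big].$$
A $[-1,1]$-valued function of $Z$ with mean $2\Phi(u)-1$ has first moment of length at most $2\phi(u)$, with equality only for the sign of an affine function. Since $\nabla f_s=2\phi(u)\nabla u$, it follows that
$$v\le k.\tag{5}$$

Let $\tau=\tan\theta$, and define the following functions of $s$:
$$\kappa=\sqrt{\frac{r(1+r)}{\tau^2-r}},\qquad \lambda=\frac{(\tau^2+r^2)\tan^{-1}(r/\tau)}{2\tau(1+r)},$$
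$$\beta=\frac{1+\kappa^2}2,\qquad \eta=\frac{1-\beta}\beta,\qquad \gamma=1+\beta k.$$
At $s=s_1$ we have $\tau^2=r(r+2)$ and $r/\tau=\tan(\theta/2)$. Hence $\kappa$ increases from $0$ to $1$, and
$$\tfrac12\le\beta\le1,\qquad 0\le\eta\le1,\qquad \lambda(s_1)=\tfrac\theta2\tan\tfrac\theta2.$$
Note that
$$1-\eta=\frac{\kappa^2}\beta=\frac{2r(1+r)}{\tau^2+r^2}.$$
Using $\dot r=1+r$, we find $\partial_s\log\kappa^2=2+k+k\kappa^2=2\gamma$, and
$$\dot k=-k(1+k),\qquad \dot\kappa=\gamma\kappa,\qquad \dot\beta=\gamma\kappa^2,\qquad \dot\lambda=\tfrac12-\eta\lambda.\tag{6}$$

For a real variable $z$, let
$$G=e^{-\beta z^2},\qquad W=\int_0^\kappa\frac{e^{-(1+y^2)z^2/2}}{1+y^2}\,dy,\qquad b=\lambda\kappa G,\qquad A=W-\frac\gamma\beta\,b.$$
Here $W/2\pi$ is Owen's function [18]. Our functional is
$$H(s)=\mathbb E\big[A(s,u)-b(s,u)\,v\big].$$

**Lemma 1.** *We have $\dot H=\mathbb E[b(s,u)\,\Sigma]\ge0$, where*
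$$\Sigma=(1-\eta)(Lu+\gamma u-\beta uv)^2+\eta\|\nabla^2u\|^2+(1-\beta)(k-v)^2.$$

**Proof:** Primes denote $\partial_z$, and $\dot A,\dot b,\dot W$ are taken at fixed $z$. Let $\mathcal M=\frac12(\partial_z^2+z\partial_z)$.

*Step 1: scalar identities.* From (6),
$$\dot b=\frac{\kappa G}2+(\gamma-\eta-\gamma\kappa^2z^2)\,b,\qquad \dot W=\frac{\gamma\kappa G}{2\beta},\qquad \partial_s\frac\gamma\beta=-\frac{\gamma\kappa^2}{\beta^2}-k(1+k).$$
Also $\mathcal Mb=\beta(\kappa^2z^2-1)b$. Applying $\mathcal M$ to the integrand of $W$ gives $-\frac12\partial_y\big(ye^{-(1+y^2)z^2/2}\big)$, so $\mathcal MW=-\kappa G/2$. The terms in $\kappa G$ cancel in both $\dot A$ and $\mathcal MA+\dot b$. Using $\kappa^2/\beta+\eta=1$ and $\gamma-1=\beta k$, we get
$$\dot A=b\big[(1-\eta)\gamma^2z^2+(1-\beta)k^2\big],\qquad \mathcal MA+\dot b=b\big[2\gamma-\eta-2\gamma\kappa^2z^2\big].\tag{7}$$

*Step 2: the derivative.* From now on $z=u$. By (2), (4) and $b'=-2\beta ub$,
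$$\partial_s\mathbb EA=\mathbb E[\dot A-v\,\mathcal MA],$$
$$\partial_s\mathbb E[bv]=\mathbb E\big[\dot bv-(2bLu+b'v)\dot u\big]=\mathbb E\big[\dot bv-b(Lu-\beta uv)(Lu-uv)\big].$$
With (7), this gives $\dot H=\mathbb E[b\,\Sigma_0]$, where
$$\Sigma_0=(Lu)^2-(1+\beta)uv\,Lu+\beta u^2v^2-(2\gamma-\eta-2\gamma\kappa^2u^2)v+(1-\eta)\gamma^2u^2+(1-\beta)k^2.$$

*Step 3: two terms of mean zero.* Put
$$N_1=u\,Lu+(1-2\beta u^2)v,$$
$$N_2=\|\nabla^2u\|^2+v-(Lu)^2+3\beta uv\,Lu-(2\beta^2u^2-\beta)v^2.$$
Integrating $Lu$ by parts against $ub$ gives $\mathbb E[bN_1]=0$. Multiplying Bochner's formula by $b$ and integrating by parts gives
$$\mathbb E\big[b(\|\nabla^2u\|^2+v)\big]=\mathbb E\big[b(Lu)^2+\tfrac32b'v\,Lu+\tfrac12b''v^2\big].$$
Since $b''=(4\beta^2u^2-2\beta)b$, this says that $\mathbb E[bN_2]=0$.

*Step 4: completing the squares.* It remains to check the pointwise identity
$$\Sigma-2\gamma(1-\eta)N_1-\eta N_2=\Sigma_0.$$
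On the left, the terms in $u\,Lu$, $\|\nabla^2u\|^2$ and $v^2$ cancel. The terms in $(Lu)^2$, $u^2$ and $1$ visibly agree with $\Sigma_0$. Using $\eta\beta=1-\beta$, the remaining coefficients are:

| Monomial | Coefficient on the left |
|---|---|
| $uv\,Lu$ | $-2\beta(1-\eta)-3\beta\eta=-(1+\beta)$ |
| $u^2v^2$ | $\beta^2(1-\eta)+2\beta^2\eta=\beta$ |
| $u^2v$ | $(4-2)\beta\gamma(1-\eta)=2\gamma\kappa^2$ |
| $v$ | $-2\eta(\gamma-1)-2\gamma(1-\eta)-\eta=-(2\gamma-\eta)$ |

These also agree with $\Sigma_0$. $\square$

**Proof of Theorem 1:** First let $f=g$ with $|f|\le1-\varepsilon$, and write $F=F_{f,f}$. By (5),
$$|H|\le\kappa+\lambda\kappa(2+2k).$$
As $s\to0$, we have $\kappa\to0$ while $\lambda$ and $\lambda k$ stay bounded. So $H(0+)=0$, and Lemma 1 gives $H(s_1)\ge0$.

At $s_1$ we have $\kappa=\beta=1$. There $W=\pi\Phi(z)(1-\Phi(z))$, because both sides have the same derivative and vanish at infinity. Moreover,
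$$\mathbb Ef_{s_1}^2=F(t),\qquad \tfrac2\pi\,\mathbb E[e^{-u^2}v]=\mathbb E|\nabla f_{s_1}|^2=tF'(t),\qquad 1+k=\frac kt\ge\frac vt.$$
Therefore $H(s_1)\ge0$ yields
$$1-F(t)\ \ge\ \frac{4\lambda}\pi\,\mathbb E\big[e^{-u^2}(1+k+v)\big]\ \ge\ 2\lambda(1+t)F'(t)=\theta\sin\theta\,F'(t).\tag{8}$$
Apply this to $(1-\varepsilon)f$ and let $\varepsilon\to0$. By dominated convergence, (8) holds for every $f$ other than the constants $\pm1$, for which (3) is trivial. We have thus shown that
$$\sum_j\big(t^j+\theta\sin\theta\,jt^{j-1}\big)\|f^{(j)}\|^2\le1.\tag{9}$$
The weights are nonnegative, so Cauchy–Schwarz gives (3) for all $f,g$. The derivative of $\mathrm{RS}_{f,g}(\theta)/\theta$ is $(F_{f,g}+\theta\sin\theta\,F_{f,g}'-1)/(2\theta^2)$, which is at most $0$.

Finally, suppose equality holds and $f$ is not one of the constants $\pm1$. Then (8) forces $v=k$, so after a rotation $f=\mathrm{sign}(x_1-z)$ for some $z$. For this function,
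$$\mathrm{RS}_{f,f}(\theta)=\frac1\pi\int_0^\theta e^{-z^2/(1+\cos y)}\,dy.$$
The derivative of $\mathrm{RS}_{f,f}(\theta)/\theta$ is zero if $z=0$ and negative otherwise. $\square$

### 4.2 From Gaussian space to MIPS

**Theorem 2.** *Every reduction to $L_1$ and every ALSH in dimension $D$ has gap*
$$C\le\frac{\cos^{-1}(cS_0)}{\cos^{-1}(S_0)}+O\Big(\sqrt{\tfrac{\log D}D}\Big).$$
*The implied constant depends only on $S_0$ and $c$. The bound holds even if the near and far conditions are imposed only on unit vectors.*

**Proof:** Fix an odd integer $n\ge\pi/\theta_1$. Any two unit vectors are joined by a path of $n$ steps, each of angle at most $\theta_1$. Treat the vertices of the path alternately as queries and data points. The triangle inequality gives $d\le nR$ on all pairs of unit vectors.

Take a finite $\varepsilon$-net of the sphere, and let $\bar X$ be a net point nearest to $X/\|X\|$. On the net, $d$ is a nonnegative combination of indicators $\mathbf 1[f(q)\ne g(x)]$ with $f,g$ taking values $\pm1$. For $L_1$ this follows by thresholding each coordinate at every level. For an ALSH it follows by giving each bucket an independent random sign, which halves the probability of disagreement.

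Let $\psi(\theta)=\mathbb E\,d(\bar X,\bar Y)$, where $X,Y$ have correlation $\cos\theta$. By Theorem 1, $\psi(\theta)/\theta$ is nonincreasing.

Choose $\varepsilon=K\sqrt{\log D/D}$ with $K$ a large absolute constant. By chi-square concentration, $|\bar X^T\bar Y-\cos\theta|\le3\varepsilon$ except with probability at most $1/D$. Put
$$t_1=S_0+3\varepsilon,\qquad t_2=cS_0-3\varepsilon.$$
For large $D$ both lie in $(0,1)$, and
$$\psi(\cos^{-1}t_1)\le(1+n/D)R,\qquad \psi(\cos^{-1}t_2)\ge(1-1/D)CR.\tag{10}$$
Hence
$$C\le\frac{1+n/D}{1-1/D}\cdot\frac{\cos^{-1}t_2}{\cos^{-1}t_1}=\frac{\theta_2}{\theta_1}+O(\varepsilon).\qquad\square$$

The errors in (10) are multiplicative, so $p_1$, $p_2$ and the number of buckets may depend on $D$ in any way. Below, $o(1)$ tends to zero as $D\to\infty$, uniformly over hash families.

**Corollary 1.** *Suppose $p_2\ge1-\theta_2/\pi$. The smallest value of $1-p_1$ over all ALSH families is $(\theta_1/\theta_2-o(1))(1-p_2)$. Every such family has $\rho\ge\rho_{\rm sign}-o(1)$.*

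**Proof:** Theorem 2 gives $1-p_1\ge\alpha(1-p_2)$ with $\alpha=\theta_1/\theta_2-o(1)$. To attain the ratio $\theta_1/\theta_2$, use the sign scheme with probability $\pi(1-p_2)/\theta_2$ and a constant hash otherwise.

The function $\log(1-\alpha y)/\log(1-y)$ is nonincreasing in $y$, since the ratios $\alpha^j$ of the Taylor coefficients decrease. Comparing $y=1-p_2$ with $y=\theta_2/\pi$ gives the bound on $\rho$. $\square$

## 5 Removing the Condition on $p_2$ for One-Bit Hashes

Corollary 1 leaves room for a one-bit hash that gives up some of the gap in exchange for a smaller $p_2$. Whether this helps depends on the threshold.

**Theorem 3.**

1. *If $S_0<1/5$, every one-bit ALSH has $\rho\ge\rho_{\rm sign}-o(1)$.*
2. *For every $S_0$, every one-bit ALSH has $\rho\ge\frac e4\cdot\frac{\theta_1}{\theta_2}-o(1)\ge\frac e4\rho_{\rm sign}-o(1)$.*
3. *For each fixed value of $\theta_2/\theta_1$ and all $S_0$ close enough to 1, there is a one-bit ALSH whose exponent is independent of $D$ and smaller than $\rho_{\rm sign}$.*

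Part 1 needs a second extremal property of half-spaces, which we derive from Theorem 1 at the angle $\pi/3$. Let $F_*(t)=\frac2\pi\sin^{-1}t$.

**Lemma 2.** *Let $0<t\le1/5$ and $\mu=9t/5$. For all measurable $f,g:\mathbb R^D\to[-1,1]$,*
$$|F_{f,g}'(t)|+\mu|F_{f,g}(t)|\le F_*'(t)+\mu F_*(t).$$

**Proof:** By Cauchy–Schwarz we may take $f=g$. Put $\sigma=\sqrt{2/\pi}$, and rotate so that $f^{(1)}=(\sigma-\delta)x_1$ with $0\le\delta\le\sigma$. Let $h=\mathrm{sign}(x_1)$ and $w=h-f$. Then
$$|w|\le2,\qquad x_1w\ge0,\qquad w^{(1)}=\delta x_1,\qquad \delta=\mathbb E|x_1w|.$$
If $\delta=0$ then $f=h$, so assume $\delta>0$.

Let $\Omega$ be the operator that multiplies degree $j$ by
$$\omega_j=jt^{j-1}+\mu t^j-\mu m_j,\qquad m_j=2^{-j}\big(1+j\pi/\sqrt3\big).$$
The $m_j$ are the weights in (9) at $\theta=\pi/3$, and (9) is an equality for $h$. It therefore suffices to prove $\langle f,\Omega f\rangle\le\langle h,\Omega h\rangle$.

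Write $y=1+\mu t$. We have $\omega_0=0$ and $\omega_1\le y-1.4\mu$. For $j\ge2$,
$$\omega_j/\mu\le5^{2-j}(5j/9+1/25)-m_j\le0.$$
Indeed, at $j=2$ the two terms are $1.151\ldots$ and $1.156\ldots$. Each increase of $j$ multiplies the first by at most $3/10$ and the second by at least $1/2$. Hence
$$\langle f,\Omega f\rangle-\langle h,\Omega h\rangle=\langle w,\Omega w\rangle-2\langle\Omega h,w\rangle\le(y-1.4\mu)\delta^2-2\langle\Omega h,w\rangle.\tag{11}$$

Put $\zeta=t/\sqrt{1-t^2}$, so that $\zeta^2\le1/24$ and $T_th=2\Phi(\zeta x_1)-1$. The function $\Omega h$ is odd in $x_1$. For $x_1\ge0$,
$$\begin{aligned}\Omega h&=\frac{\sigma x_1e^{-\zeta^2x_1^2/2}}{(1-t^2)^{3/2}}-2\mu\Big[\Phi\big(x_1/\sqrt3\big)-\Phi(\zeta x_1)\Big]-\frac{4\pi}9\mu\sigma x_1e^{-x_1^2/6}\\
&\ge\Big[1-\mu\Big(\frac1{\sqrt3}-\zeta+\frac{4\pi}9\Big)\Big]\sigma x_1e^{-\zeta^2x_1^2/2}\ \ge\ (y-2\mu)\,\sigma x_1e^{-\zeta^2x_1^2/2}.\end{aligned}$$

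Subject to $|w|\le2$ and $\mathbb E|x_1w|=\delta$, the quantity $\mathbb E\big[|x_1w|e^{-\zeta^2x_1^2/2}\big]$ is smallest when $|w|=2\cdot\mathbf 1[|x_1|\ge z]$ with $e^{-z^2/2}=\delta/(2\sigma)$. Its value there is $\delta\,(\delta/2\sigma)^{\zeta^2}/(1+\zeta^2)$. Since $2\sigma/\delta\ge2$,
$$2\langle\Omega h,w\rangle\ge(y-2\mu)\,\delta^2\,\frac{(2\sigma/\delta)^{1-\zeta^2}}{1+\zeta^2}\ge(y-2\mu)\,\delta^2\cdot\frac{24}{25}\,2^{23/24}\ge1.8\,(y-2\mu)\,\delta^2.$$
So (11) is at most $(2.2\mu-0.8y)\delta^2$. This is negative because $\mu\le0.36$ and $y\ge1$. $\square$

**Proof of Theorem 3:** In the notation of the proof of Theorem 2, let $p(t)=\Pr[h_Q(\bar X)=h_P(\bar Y)]$ at correlation $t$. We first show that
$$\rho\ge(1-o(1))\,\frac{\log p(t_1)}{\log p(t_2)}.\tag{12}$$
Any two unit vectors are joined by a path of three orthogonal steps. With two buckets, a collision of the endpoints forces a collision on some step. Thus all collision probabilities on the sphere are at most $3p_2$, and they are at least $1-n(1-p_1)$ as before. In particular $0<p_2<p_1<1$. Concentration now gives
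$$p(t_1)\ge(1-1/D)p_1,\qquad 1-p(t_1)\le(1+n/D)(1-p_1),$$
$$p(t_2)\le(1+3/D)p_2,\qquad 1-p(t_2)\ge(1-1/D)(1-p_2).$$
Using the left inequality when $p_i\le1/2$ and the right one otherwise proves (12).

The function $2p-1$ is an average of functions $F_{f,g}$. Let $\bar p=\max(p,1-p)$ and $t=\cos\theta$. Theorem 1 and Lemma 2 give, respectively,
$$p'\le\frac{1-\bar p}{\theta\sin\theta}=p_*'\,\frac{1-\bar p}{1-p_*}\qquad(0<t<1),\tag{13}$$
$$p'\le p_*'+\mu(p_*-\bar p)\qquad(0<t\le1/5).\tag{14}$$

*Part 1.* Let $J(p)=p\log(1/p)$. This function is concave, it decreases on $[1/2,1]$, and $J(\bar p)\le J(p)$. We claim that for $t\le1/5$,
$$p'\le p_*'\,J(\bar p)/J(p_*).\tag{15}$$
If $\bar p\ge p_*$, this follows from (13), concavity and $J(1)=0$. If $1/2\le\bar p\le p_*$, it follows from (14) and concavity, provided that
$$\mu\le\nu(t):=\frac{p_*'}{J(p_*)}\cdot\frac{J(1/2)-J(p_*)}{p_*-1/2}.$$
Both factors of $\nu$ are positive and increase with $t$. Three evaluations therefore cover the whole range:

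| Range of $t$ | Largest $\mu$ | $\nu$ at the left end |
|---|---|---|
| $(0,\,0.15]$ | $0.270$ | $0.281\ldots$ |
| $[0.15,\,0.19]$ | $0.342$ | $0.345\ldots$ |
| $[0.19,\,0.20]$ | $0.360$ | $0.365\ldots$ |

This proves (15). Hence $p'/J(p)\le p_*'/J(p_*)$, which says that $\log p(t)/\log p_*(t)$ is nondecreasing on $(0,1/5]$. Part 1 now follows from (12).

*Part 2.* Define $V(p)=1-p$ for $p\ge1/2$ and $V(p)=1/(4p)$ for $p\le1/2$. Then $-V'/V=1/(1-\bar p)$, so (13) says that $V(p(\cos\theta))/\theta$ is nonincreasing. Thus
$$V(p(t_1))\ge\alpha V(p(t_2)),\qquad \alpha=\frac{\cos^{-1}t_1}{\cos^{-1}t_2}.$$
Write $\log(1/p)=\ell(V)$. The function $\ell$ is increasing, and it equals $-\log(1-V)$ for $V\le1/2$ and $\log(4V)$ for $V\ge1/2$. The ratio $\ell(V)/V$ rises from $1$ to $4/e$ on $(0,e/4]$ and falls afterwards. It follows that $\ell(\alpha V)\ge\frac e4\alpha\,\ell(V)$ for all $V>0$. Now apply (12).

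*Part 3.* After the padding (1), hash a vector $z$ to $\lfloor ya^Tz/\theta_1+U\rfloor\bmod 2$, where $y>0$ is a parameter and $U$ is uniform on $[0,1]$. This is the parity of the $L_2$ hash, which is the universal quantizer of Boufounos [19].

Two vectors at distance $\xi\theta_1$ receive different bits with probability $M(\xi y)$, where, for $Z\sim N(0,1)$,
$$M(y)=\mathbb E\,\mathrm{dist}(yZ,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2y^2/2}}{j^2}.$$
The second expression shows that $M$ is increasing. The first shows that $M(y)=\sigma y+O(y^3)$, with $\sigma=\sqrt{2/\pi}$. Fix $C=\theta_2/\theta_1>1$ and let $\theta_1\to0$. Then $\rho_{\rm sign}\to1/C$, while the exponent of this hash tends to
$$\frac{\log(1-M(y))}{\log(1-M(Cy))}=\frac1C\Big(1-\frac{(C-1)\sigma y}2+O(y^2)\Big).$$
For a small fixed $y$ this is less than $1/C$. $\square$

## 6 Consequences in Euclidean Space

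**Euclidean search.** Fix $C>1$. Suppose maps $P,Q:\mathbb R^D\to L_1$ send pairs at distance at most $1$ to distance at most $R$, and pairs at distance at least $C$ to distance at least $C'R$. Then $C'\le C+o(1)$.

To see this, apply Theorem 2 on a sphere of large radius $B$. It gives
$$\limsup_{D\to\infty}C'\le\frac{\sin^{-1}(C/2B)}{\sin^{-1}(1/2B)},$$
and the right side tends to $C$ as $B\to\infty$. So in high dimensions no pair of maps into $L_1$ improves on the isometric embedding, even if it is asymmetric and tuned to a single scale.

**Heat content.** For a set $E\subset\mathbb R^D$ of finite volume and $h>0$, let
$$\mathcal E_h(E)=\frac1{\sqrt h}\int_E\Pr\big[x+\sqrt h\,Z\notin E\big]\,dx.$$
This is the two-phase threshold dynamics energy of Esedoğlu and Otto [20]. They prove that it is monotone along integer multiples of $\sqrt h$, and otherwise monotone up to a factor that depends on the dimension.

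**Corollary 2.** *In every dimension, $\mathcal E_h(E)$ is nonincreasing in $h$.*

**Proof:** Take $f=2\cdot\mathbf 1_{\varepsilon E}-1$ and $\theta=\varepsilon\sqrt h$. Then
$$\mathrm{RS}_{f,f}(\theta)=\frac{2\varepsilon^D}{(2\pi)^{D/2}}\int_Ee^{-\varepsilon^2\|x\|^2/2}\,\Pr\Big[x\cos\theta+\frac{\sin\theta}\varepsilon Z\notin E\Big]dx.$$
As $\varepsilon\to0$, the Gaussian law in the integrand converges in total variation to $N(x,hI)$. By dominated convergence, the integral tends to $\sqrt h\,\mathcal E_h(E)$. Apply Theorem 1 at two values of $h$ and pass to the limit. $\square$

## 7 Conclusion

The transformations and the hash function of Sign-ALSH together define a reduction from MIPS to Hamming search. We have shown that, with exact padding, this reduction has the largest possible gap at every pair of thresholds in high dimensions. For $S_0<1/5$ it also has the smallest exponent among one-bit hashes, so in that range a better exponent requires more buckets or dependence on the data. We do not claim that $1/5$ is sharp. The largest threshold up to which the sign scheme has the best one-bit exponent for every $c$ lies in $[1/5,1)$, and we have not determined it.
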